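# Joint Detection and Estimation Without a Prior: Optimum Error Exponents and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider joint detection and estimation when the parameter under the alternative has no prior. We constrain the false alarm exponent and, at every parameter value, the mean squared error (MSE) conditioned on detection. For general regular i.i.d. models we obtain a single-letter characterization of the optimum detection and miss exponents, and we show that one scheme attains them at all parameter values simultaneously. For a vector signal in Gaussian noise the optimum scheme solves an obstacle problem, and the trade-off is obtained in closed form. A finite-sample threshold also appears: a nontrivial test can be performed with no increase in worst-case MSE if and only if the signal has at least three components. Finally, we apply the theory to MIMO radar and bound the localization accuracy that must be given up to retain the full detection range.

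## I. Introduction

A radar reports a position only after it declares a target, and an experimenter often reports an effect only after finding it significant. In both cases the estimator operates on data selected by a detector. Moustakides, Jajamovich, Tajer and Wang [1] therefore measured estimation quality by the average cost *conditioned on detection*, and optimized it under constraints on the two error probabilities. Their simulations show that detection power can be exchanged for accuracy. Two questions remain. What is the exact rate of exchange? And what should be done without a prior, which is the situation where the generalized likelihood ratio test (GLRT) is normally used?

The optimum procedures surveyed in [2], as well as the robust procedures of [3], treat the parameter as random. For nonrandom parameters, conditional Cramér–Rao bounds are available for a given detector [4], [5]. Error exponents are known for pure detection [6], [7] and for detection combined with coding [8], [9]. In selective inference, Fithian, Sun and Taylor [10] introduced the Fisher information left over after selection. Tian and Taylor [11] showed that randomization preserves part of it, and Panigrahi and Taylor [12] bounded the conditional MSE under Gaussian randomization, even for rare selections. These results, which are the closest to ours, analyze particular selection rules. The local asymptotic theory of [13] leaves vanishing selection probabilities open; see [14] for a recent review. To our knowledge, the best exponents over all detectors and estimators have not been determined, even for Gaussian data.

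Here we determine them for general regular models. The result extends Hoeffding's theorem to the joint problem. The error probabilities decay exponentially while the MSE decays as $1/n$, but the two scales are coupled, because the curvature of the detection exponent is subtracted from the information available for estimation.

Section II states the problem, gives its solution and works out the Gaussian example. Section III treats MIMO radar and Section IV concludes. The longer proofs are in the Appendix.

## II. Optimum Joint Detection and Estimation Without a Prior

Let $X=(x_1,\dots,x_n)$ be i.i.d., with

$$\mathsf H_0:\ x_i\sim f_0(x),\qquad \mathsf H_1:\ x_i\sim f(x|\theta),\quad\theta\in\Omega,$$

where $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. Denote the corresponding laws by $P_0,P_\theta$, and put $\ell_\theta=\log[f(\cdot|\theta)/f_0]$. We assume the following on a bounded open convex set $\Omega^+\supset\Omega$.

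**A1.** $\ell_\theta(x)$ is $C^3$ in $\theta$. It and its derivatives up to order three are bounded in norm by a function $M(x)$, where $\mathsf E_0e^{sM}$ and $\sup_\theta\mathsf E_\theta e^{sM}$ are finite for some $s>0$.

**A2.** The map $\theta\mapsto P_\theta$ is one-to-one, and the Fisher information $F(\theta)$ is positive definite.

The null law may or may not belong to the family. A scheme consists of the probability $\delta(X)$ of deciding $\mathsf D=\mathsf H_1$, not almost everywhere zero, and an estimator $\hat\theta(X)$. The cost is $\mathcal C(\hat\theta,\theta)=(\hat\theta-\theta)^\top W(\theta)(\hat\theta-\theta)$, with $W$ continuous and positive definite on $\Omega^+$. Define

$$p_n(\theta)=\mathsf P_\theta(\mathsf D=\mathsf H_1),\qquad \mathcal J_n(\theta)=\mathsf E_\theta[\mathcal C(\hat\theta,\theta)\mid\mathsf D=\mathsf H_1].$$

We may use randomized estimates, since replacing one by its mean given $X$ and $\mathsf D=\mathsf H_1$ does not increase the cost.

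The two subproblems have classical solutions when taken separately.

*Hypothesis testing:* Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. When testing $P$ against $P'$ with error exponent $a>0$ under $P$, the best exponent under $P'$ is

$$\inf\{D(Q\|P'):\ D(Q\|P)\le a\},\tag{1}$$

and it is attained [6], [7].

*Parameter estimation:* Write $\Phi_\theta(H)=\operatorname{tr}[W(\theta)H^{-1}]$, a convex decreasing function of $H\succ0$. The error of the maximum likelihood (ML) estimator, multiplied by $\sqrt n$, converges to $\mathcal N(0,F^{-1})$ together with all moments, uniformly on $\Omega$ [15, Ch. III]. Its normalized cost thus tends to the Cramér–Rao value $\Phi_\theta(F(\theta))$.

For the combined problem, fix $a>0$ and a budget $\kappa>\max_\Omega\Phi_\theta(F(\theta))$. We call a sequence of schemes *feasible* if

$$\liminf_n-\tfrac1n\log\mathsf P_0(\mathsf D=\mathsf H_1)\ge a,\qquad \limsup_n\ \sup_{\theta\in\Omega}n\mathcal J_n(\theta)\le\kappa.\tag{2}$$

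The criterion of [1] for a prior $\pi$ is $\int\mathcal J_np_n\,d\pi/\int p_n\,d\pi$. Its supremum over all priors is exactly $\sup_\theta\mathcal J_n(\theta)$.

### A. Information Left After Detection

For a function $u$ and a family of laws $Q_\theta$ of a *single* observation, define

$$G(\vartheta,\theta)=\int(\ell_\theta-\ell_\vartheta)\,dQ_\theta+u(\theta)-u(\vartheta),\qquad H(\theta)=-\int\nabla^2\ell_\theta\,dQ_\theta-\nabla^2u(\theta).\tag{3}$$

Thus $H(\theta)$ is the Hessian of $G(\cdot,\theta)$ at $\theta$. Every test generates such a pair $(u,Q)$, through a conditioning argument of the type used by Csiszár [16].

**Lemma 1.** *For any test, let $\mathsf Q_\theta$ be the law of $X$ given $\mathsf D=\mathsf H_1$, and let $Q_\theta$ be the average of its $n$ marginals. Put $u=-\frac1n\log p_n$ and $a_n=-\frac1n\log\mathsf P_0(\mathsf D=\mathsf H_1)$. Then on $\Omega^+$,*

$$u(\theta)\ge D(Q_\theta\|P_\theta),\qquad u(\theta)\ge a_n-\int\ell_\theta\,dQ_\theta,\qquad G\ge0,$$

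*and $nH(\theta)$ is the Fisher information of the family $\{\mathsf Q_\theta\}$.*

*Proof:* The density of $\mathsf Q_\theta$ with respect to $P_\theta^n$ is $\delta/p_n\le e^{nu}$. Superadditivity and convexity of the divergence give $nD(Q_\theta\|P_\theta)\le D(\mathsf Q_\theta\|P_\theta^n)\le nu(\theta)$. The second inequality is Jensen's inequality applied to

$$e^{n(u(\theta)-a_n)}=\int e^{-\sum_i\ell_\theta(x_i)}\,d\mathsf Q_\theta.$$

Finally, the log-likelihood of $\mathsf Q_\theta$ is $\sum_i\ell_\theta(x_i)+nu(\theta)$, up to a term free of $\theta$. Hence $nG(\vartheta,\theta)=D(\mathsf Q_\theta\|\mathsf Q_\vartheta)$, which gives the last two claims. Differentiation under the integral is justified by A1. ∎

We can now apply the van Trees inequality [17] to $\{\mathsf Q_\theta\}$. For a prior density $\phi^2$, with $\phi$ smooth and compactly supported, every estimator of finite Bayes risk satisfies

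$$\int\mathsf E_\theta[(\hat\theta-\theta)(\hat\theta-\theta)^\top\mid\mathsf D=\mathsf H_1]\,\phi^2d\theta\succeq\Big(n\int H\phi^2d\theta+4\int\nabla\phi\nabla\phi^\top d\theta\Big)^{-1}.\tag{4}$$

### B. The Optimum Exponents

It turns out that Lemma 1 and (4) are the only restrictions on a scheme.

Call $u$ *admissible* if it is $C^2$ on an open convex set $U$, with $\Omega\subset U\subset\Omega^+$, and there are laws $Q_\theta$ satisfying the following for $\theta\in U$.

**C0.** $Q_\theta$ is continuous in total variation, and $\chi^2(Q_\theta\|P_\theta)$ is bounded.

**C1.** $u(\theta)\ge\max\{D(Q_\theta\|P_\theta),\ a-\int\ell_\theta\,dQ_\theta\}$.

**C2.** $G(\vartheta,\theta)>0$ for all $\vartheta\in U\setminus\{\theta\}$.

**C3.** $H(\theta)\succ0$ and $\Phi_\theta(H(\theta))<\kappa$.

These conditions do not involve $n$. The constant $u=a$, with $Q_\theta=P_\theta$, is admissible. For $\theta\in\Omega$ define

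$$u_o(\theta)=\inf\{u(\theta):u\text{ admissible}\},\qquad b_o(\theta)=\inf_{Q\in\mathcal Q}D(Q\|P_\theta),$$

where

$$\mathcal Q=\{Q:\ D(Q\|P_0)<a,\ \text{ or }\ D(Q\|P_\vartheta)<u_o(\vartheta)\text{ for some }\vartheta\in\Omega\}.$$

**Theorem 1.** *Every feasible sequence of schemes satisfies, for all $\theta\in\Omega$,*

$$\liminf_n-\tfrac1n\log\mathsf P_\theta(\mathsf D=\mathsf H_1)\ge u_o(\theta),\qquad \limsup_n-\tfrac1n\log\mathsf P_\theta(\mathsf D=\mathsf H_0)\le b_o(\theta).\tag{5}$$

*Moreover, there is a single feasible sequence for which both limits exist and equal $u_o(\theta)$ and $b_o(\theta)$ at every $\theta\in\Omega$.*

*Proof:* See the Appendix. ∎

*Remark 1:* At the level of exponents, the joint problem has a uniformly most powerful solution. The designer chooses $a$ and $\kappa$, and no further compromise between parameter values is needed.

*Remark 2:* Comparison with (1) shows how the estimation constraint acts. Each $\vartheta$ with $u_o(\vartheta)>0$ becomes an additional null hypothesis, with its own false alarm exponent $u_o(\vartheta)$.

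### C. Example: A Vector Signal in Gaussian Noise

Let $P_\theta=\mathcal N(\theta,I)$, $P_0=\mathcal N(0,I)$ and $W=I$, and denote the sample mean by $\bar x$. Here $H=I-\nabla^2u$, whatever $Q_\theta$ is. The next lemma is a conditional form of Stein's identity [18].

**Lemma 2.** *Let $v\ge0$ have a Lipschitz gradient and put $w(y)=|y|^2/2+v(y)$. The scheme*

$$\delta(X)=e^{-nv(\bar x)},\qquad\hat\theta(X)=\nabla w(\bar x)\tag{6}$$

*is unbiased given detection, and $n\mathcal J_n(\theta)=\mathsf E_\theta[\Delta w(\bar x)\mid\mathsf D=\mathsf H_1]$ for all $n$ and $\theta$.*

*Proof:* Given detection, $\bar x$ has density $q(y)\propto e^{n(\theta^\top y-w(y))}$. Therefore $n(\nabla w-\theta)q=-\nabla q$. Integrating this identity gives unbiasedness. Multiplying it by $\nabla w-\theta$ and integrating by parts gives the cost. ∎

Let $\lambda=1-d/\kappa\in(0,1)$ be the fraction of estimation efficiency we are prepared to lose. Define

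$$\Gamma_d(\lambda)=\frac{d}{d-2}\,\frac{\lambda^{2/d}-\lambda}{1-\lambda}\quad(d\ne2),\qquad\Gamma_2(\lambda)=\frac{\lambda\log(1/\lambda)}{1-\lambda}.$$

Put $r_1=\sqrt{2a/\Gamma_d(\lambda)}$, $r_0=\lambda^{1/d}r_1$ and

$$\omega(t)=t\min\Big\{1,\frac{[1-(r_0/t)^d]_+}{1-\lambda}\Big\},\qquad v(y)=\int_{|y|}^\infty[t-\omega(t)]\,dt.\tag{7}$$

**Theorem 2.** *Suppose $\Omega$ contains the ball $|\theta|\le r_1$. Then $u_o(\theta)>0$ exactly when $|\theta|<r_1$, and*

$$b_o(\theta)=\frac12\Big(|\theta|-\sqrt{2a/\Gamma_d(\lambda)}\Big)_+^2.$$

*The scheme (6), (7) is feasible and attains $u_o$ and $b_o$. It satisfies $n\mathcal J_n(\theta)\le\kappa$ for every $n$ and every $\theta\in\mathbb R^d$.*

*Proof:* See the Appendix. ∎

The function $w$ solves an obstacle problem: $w\ge\max\{a,|y|^2/2\}$ and $\Delta w\le\kappa$, with one of the two an equality almost everywhere.

The GLRT detects signals with $|\theta|^2>2a$, so the estimation guarantee costs exactly a factor $1/\Gamma_d(\lambda)$ in signal energy. Sample splitting, with a fraction $\lambda$ of the data used for detection and the rest for estimation, costs a factor $1/\lambda$. Since

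$$\Gamma_d(\lambda)=\frac\lambda{1-\lambda}\int_\lambda^1t^{2/d-2}\,dt,$$

splitting attains the optimum detection threshold only for $d=1$. At 90% estimation efficiency the energy penalties are as follows.

| $d$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Sample splitting | 10 dB | 10 dB | 10 dB | 10 dB |
| Optimum scheme | 10 dB | 5.9 dB | 4.1 dB | 1.3 dB |

For fixed $n$ we can also ask for no loss at all, that is, for the ordinary minimax risk $d/n$.

**Theorem 3.** *Fix $n$ and let $\theta$ range over $\mathbb R^d$.*

*(i) If $d\le2$, every scheme with $\sup_\theta\mathcal J_n(\theta)\le d/n$ has constant $p_n(\theta)$.*

*(ii) If $d\ge3$, then for every $\alpha>0$ there is a scheme with false alarm probability at most $\alpha$, with $p_n(\theta)\to1$ as $|\theta|\to\infty$, and with $\mathcal J_n(\theta)<d/n$ for all $\theta$.*

*Proof:* See the Appendix. ∎

The critical dimension has the same potential-theoretic origin as in the Stein effect [18], [19].

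## III. Application to MIMO Radar

### A. System Description

We use a sampled version of the model in [1, Sec. III], with $n$ independent scans. In each scan, receiver $k$ observes $S_k(\theta)g_k+w_k$. The columns of $S_k(\theta)$ are the waveforms, delayed and attenuated according to the target position $\theta$. The reflectivities $g_k$ and the noises $w_k$ are independent standard complex Gaussian vectors.

One scan is then distributed as $\mathcal N_{\mathbb C}(0,I)$ under $\mathsf H_0$ and as $\mathcal N_{\mathbb C}(0,\Sigma(\theta))$ under $\mathsf H_1$, where $\Sigma$ is block diagonal with blocks $I+S_kS_k^H$. Assume that $\Sigma$ is $C^3$ and one-to-one near $\Omega$, with linearly independent partial derivatives. Then A1 and A2 hold, with $M$ proportional to $1+|x|^2$, and Theorem 1 gives the optimum exponents.

### B. Detection Range and Localization Accuracy

Put $K(\theta)=D(P_\theta\|P_0)$. Without an estimation constraint, all targets with $K(\theta)>a$ can be detected reliably. Path loss limits this region. The following theorem, valid for any model satisfying A1 and A2, concerns the price of retaining it.

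**Theorem 4.** *(i) If $K\ge a$ on $\Omega$, then $u_o=0$, and the estimation constraint costs nothing in the exponents.*

*(ii) Let $\theta_*$ be an interior point of $\Omega$ with $K(\theta_*)=a$. Evaluate $F$, $W$, $g=\nabla K$ and $V=\operatorname{Var}_\theta\ell_\theta$ at $\theta_*$. Then $u_o>0$ near $\theta_*$ unless $V>g^\top F^{-1}g$ and*

$$\kappa\ge\operatorname{tr}(WF^{-1})+\frac{g^\top F^{-1}WF^{-1}g}{V-g^\top F^{-1}g}.\tag{8}$$

*Proof:* See the Appendix. ∎

For the radar model,

$$K=\operatorname{tr}(\Sigma-I)-\log\det\Sigma,\qquad V=\operatorname{tr}[(\Sigma-I)^2],\qquad F_{jk}=\operatorname{tr}(\Sigma^{-1}\partial_j\Sigma\,\Sigma^{-1}\partial_k\Sigma).$$

The last term of (8) is therefore an explicit excess over the Cramér–Rao value, which every receiver with full detection range must incur.

In a full exponential family containing $P_0$, the variable $\ell_\theta-K(\theta)$ is a linear combination of the scores, so $V=g^\top F^{-1}g$. If such a point $\theta_*$ exists, no finite budget suffices. Every test with full detection range, including the GLRT, then has $\sup_\theta n\mathcal J_n(\theta)$ unbounded, whichever estimator follows it.

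## IV. Conclusion

We have characterized the exponents achievable under the conditional cost of [1] when no prior is available, and shown that one scheme is optimum throughout the parameter set. For Gaussian signals the scheme and the trade-off are explicit, and the MSE guarantee holds for every sample size. For general models the answer is variational and the construction is asymptotic. Finding practical schemes with the same exponents remains open.

## V. Appendix

Below, $c,C$ denote positive constants. After shrinking $\Omega^+$, assumptions A1 and A2 give

$$D(P_\theta\|P_\vartheta)\ge c|\theta-\vartheta|^2,\qquad\int(1+M)\,|dP_\theta-dP_\vartheta|\le C|\theta-\vartheta|.\tag{9}$$

The entropy inequality $\int h\,dQ\le D(Q\|P)+\log\int e^h\,dP$ shows that, for $|h|\le2M$ and small $\sigma>0$,

$$\Big|\int h\,dQ-\mathsf E_\theta h\Big|\le\frac{D(Q\|P_\theta)}\sigma+C\sigma.\tag{10}$$

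In particular, $\int M\,dQ\le C[1+D(Q\|P_\theta)]$.

If $u$ is admissible, or comes from a test as in Lemma 1, then $G(\cdot,\theta)$ is minimized at $\theta$. Hence $\nabla u=-\int\nabla\ell_\theta\,dQ_\theta$ and $|\nabla u|\le C(1+u)$. We obtain the following property.

**(L)** The function $\log(1+u)$ is Lipschitz, with a constant depending only on the model.

The same holds for $\log[1+D(Q\|P_\theta)]$ whenever it is finite. It follows that $u_o$ and $b_o$ are bounded and Lipschitz.

### Proof of Theorem 1: Converse

Fix $\theta_*\in\Omega$ and a feasible sequence. Write $u_n,Q_{n,\theta},G_n,H_n$ for the quantities of Lemma 1. We may assume that $\liminf u_n(\theta_*)$ is finite, and pass to a subsequence attaining it. By (L) and (10), $u_n$ and $\int M\,dQ_{n,\theta}$ are uniformly bounded. We smooth one of these pairs into an admissible pair.

*Averaging.* Fix $\epsilon\in(0,1)$. Let $z$ have a density $\phi^2$, with $\phi$ smooth and compactly supported in the interior of $\Omega$. For small $r>0$ put $\theta^z=(1-r)\theta+rz$. There is an open convex $U\supset\Omega$, within distance $r$ of $\Omega$, such that $\theta^z\in\Omega$ for all $\theta\in U$. Denote averaging over $z$ by $\langle\cdot\rangle$ and set

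$$\bar u(\theta)=\langle u_n(\theta^z)\rangle,\qquad\bar Q_\theta=\langle Q_{n,\theta^z}\rangle,\qquad\bar H(\theta)=\langle H_n(\theta^z)\rangle.$$

In this part, $o(1)$ refers to $r\to0$ with $\epsilon$ fixed, uniformly in $\theta\in U$ and in all $n$ beyond some $n(r)$. For such $n$ we have $a_n\ge a-r$.

The law of $\theta^z$, used as a prior, has information $O(r^{-2})$. Therefore (2), (4) and the continuity of $W$ give

$$\Phi_\theta(\bar H(\theta)+rI)\le\kappa+o(1).\tag{11}$$

*Correction.* Averaging disturbs the first-order condition in C2. To restore it, put

$$R_\theta(\vartheta)=\Big\langle\int(\ell_{\vartheta^z}-\ell_\vartheta)\,dQ_{n,\theta^z}\Big\rangle.$$

By A1, its gradient and Hessian in $\vartheta$ are $O(r)$.

The map $t\mapsto\mathsf E_t\nabla\ell_\theta$ vanishes at $t=\theta$ and has derivative $F(\theta)$ there. By the implicit function theorem, there is a continuous $t(\theta)=\theta+O(r/\epsilon)$ with

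$$\epsilon\,\mathsf E_{t(\theta)}\nabla\ell_\theta=(1-\epsilon)\nabla_\vartheta R_\theta(\vartheta)\big|_{\vartheta=\theta}.\tag{12}$$

Define

$$u=(1-\epsilon)\bar u+(a+1)\epsilon,\qquad Q_\theta=(1-\epsilon)\bar Q_\theta+\epsilon P_{t(\theta)}.$$

*Verification.* Substitution in (3) gives

$$G(\vartheta,\theta)=(1-\epsilon)\langle G_n(\vartheta^z,\theta^z)\rangle+\epsilon D(P_\theta\|P_\vartheta)+\rho(\vartheta),$$

where

$$\rho(\vartheta)=(1-\epsilon)[R_\theta(\vartheta)-R_\theta(\theta)]+\epsilon\int(\ell_\theta-\ell_\vartheta)\,d(P_{t(\theta)}-P_\theta).$$

We have $\rho(\theta)=0$, and $\nabla\rho(\theta)=0$ by (12). Also $\nabla^2\rho=O(r)$ by (9). Since $G_n\ge0$, it follows that $G\ge(c\epsilon-Cr)|\vartheta-\theta|^2$. This proves C2 for small $r$.

Taking Hessians, and using $\bar H\succeq0$, we find for small $r$

$$H=(1-\epsilon)(1-r)^2\bar H+\epsilon F+O(r)\succeq(1-\sqrt r)\big[(1-\epsilon)(\bar H+rI)+\epsilon F\big].$$

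Convexity and (11) yield $\Phi_\theta(H)\le(1-\epsilon)\kappa+\epsilon\Phi_\theta(F)+o(1)<\kappa$, which is C3.

Replacing $\ell_{\theta^z}$ by $\ell_\theta$ changes its integral against $Q_{n,\theta^z}$ by $O(r)$. Hence Lemma 1 and convexity of the divergence give

$$D(Q_\theta\|P_\theta)\le(1-\epsilon)\bar u+o(1),\qquad a-\int\ell_\theta\,dQ_\theta\le(1-\epsilon)\bar u+\epsilon a+o(1),$$

where we used $\mathsf E_\theta\ell_\theta\ge0$. This proves C1.

For fixed $n$, the law $Q_{n,\theta}$ is continuous in total variation and is at most $e^{Cn}P_\theta$. Moreover, $\chi^2(P_\vartheta\|P_\theta)\le\mathsf E_\vartheta e^{|\vartheta-\theta|M}$. These facts give C0.

Thus $u$ is admissible, and (L) implies

$$u_o(\theta_*)\le u_n(\theta_*)+Cr+(a+1)\epsilon.$$

Letting $n\to\infty$, then $r\to0$, then $\epsilon\to0$ proves the first inequality in (5).

For the second, recall the strong converse of Stein's lemma: events with $Q^n$-probability bounded away from zero have $P^n$-probability at least $e^{-nD(Q\|P)-o(n)}$. Let $Q\in\mathcal Q$. The false alarm constraint and the inequality just proved force $Q^n(\mathsf D=\mathsf H_1)\to0$. Applying the same fact to $\{\mathsf D=\mathsf H_0\}$ bounds the miss exponent by $D(Q\|P_\theta)$. Taking the infimum over $Q$ completes the converse. ∎

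### Proof of Theorem 1: Achievability

We construct one scheme for the detection exponent and another for the miss exponent, and then combine them.

*Step 1: A scheme for the detection exponent.* Let $(u,Q)$ be admissible. Choose a compact convex $\Omega_1\subset U$ containing $\Omega$ in its interior. By C0, all moments of $M$ under $Q_\zeta$ are bounded, and $G$ and its Hessian are jointly continuous. Consequently C2 and C3 give $G(\theta,\zeta)\ge c|\theta-\zeta|^2$ on $\Omega_1\times\Omega_1$.

Let $L_\zeta=dQ_\zeta/dP_\zeta$, and write $\nu_\zeta h=\frac1n\sum_ih(x_i)-\int h\,dQ_\zeta$. For small $\gamma>0$, let $T_\zeta$ be the event on which

$$|\nu_\zeta\nabla\ell_\zeta|\le\frac\gamma{\sqrt n},\qquad\sup_{\vartheta\in\Omega_1}\|\nu_\zeta\nabla^2\ell_\vartheta\|\le\gamma,\qquad|\nu_\zeta\ell_\zeta|\le\gamma,\qquad|\nu_\zeta\log L_\zeta|\le\gamma.$$

Under $Q_\zeta^n$, the last three conditions hold with probability tending to one, uniformly in $\zeta$. This follows from Chebyshev's inequality, using a finite net and A1 for the supremum, and C0 for $\log L_\zeta$. The first condition has probability uniformly bounded below, by the central limit theorem with bounded third moments. Hence $Q_\zeta^n(T_\zeta)\ge c_\gamma>0$ for large $n$.

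The scheme draws $\zeta$ uniformly from $\Omega_1$, independently of $X$. It decides $\mathsf H_1$ and reports $\hat\theta=\zeta$ with probability

$$\delta(X,\zeta)=e^{-n(u(\zeta)+2\gamma)}\,\frac{\mathbb 1_{T_\zeta}(X)}{Q_\zeta^n(T_\zeta)}\prod_iL_\zeta(x_i).$$

By C1, $\delta\le e^{-n\gamma}/c_\gamma$, so this is a probability for large $n$. Again by C1,

$$\mathsf E_0\delta(X,\zeta)=e^{-n(u(\zeta)+2\gamma)}\,\mathsf E_{Q_\zeta}\big[e^{-\sum_i\ell_\zeta(x_i)}\mid T_\zeta\big]\le e^{-na}.$$

Under $P_\theta$ the same identity holds with $\ell_\theta-\ell_\zeta$ in place of $-\ell_\zeta$. Put $h=\sqrt n(\zeta-\theta)$. On $T_\zeta$, Taylor's formula gives $n|\nu_\zeta(\ell_\theta-\ell_\zeta)|\le\gamma(|h|+|h|^2)$. Therefore

$$\mathsf E_\theta\delta(X,\zeta)=e^{-n(u(\theta)+2\gamma)}\,e^{-nG(\theta,\zeta)+\xi},\qquad|\xi|\le\gamma(|h|+|h|^2).$$

Now $nG\ge c|h|^2$, and $nG\to\frac12h^\top H(\theta)h$ uniformly for $\theta\in\Omega$ and bounded $h$. Integrating over $\zeta$ and using dominated convergence, we obtain

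$$p_n(\theta)\ge cn^{-d/2}e^{-n(u(\theta)+2\gamma)},\qquad\limsup_n\sup_\Omega n\mathcal J_n\le\max_\Omega\Phi_\theta(H(\theta))+O(\gamma).$$

The last quantity is below $\kappa$ for small $\gamma$.

Given $\tau>0$, compactness and continuity of $u_o$ provide finitely many admissible functions whose minimum is at most $u_o+\tau/2$ on $\Omega$. Choose one of the corresponding schemes uniformly at random, with $\gamma<\tau/8$. The conditional cost of this mixture is a weighted average of the individual conditional costs.

We obtain a scheme $S_\tau$ which, for large $n$ and all $\theta\in\Omega$, satisfies

$$\mathsf P_0(\mathsf D=\mathsf H_1)\le e^{-na},\qquad p_n^S(\theta)\ge e^{-n(u_o(\theta)+\tau)},\qquad n\mathcal J_n^S(\theta)\le\kappa.\tag{13}$$

Its probability of detection given $X$ tends to zero uniformly in $X$.

*Step 2: A test for the miss exponent.* We show that for each $\eta>0$ there are $\tau=\tau(\eta)\in(0,\eta]$ and tests $\psi_n\in\{0,1\}$ such that, for large $n$,

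$$\begin{aligned}\mathsf P_0(\psi_n=1)&\le e^{-na},\\ \mathsf P_\theta(\psi_n=0)&\le e^{-n(b_o(\theta)-\eta)}&&\text{for all }\theta\in\Omega,\\ \mathsf P_\theta(\psi_n=1)&\le e^{-n(u_o(\theta)+\tau)}&&\text{if }b_o(\theta)\le\tau.\end{aligned}\tag{14}$$

Consider the pairs $(P,\beta)$ consisting of $(P_0,a)$ and of all $(P_\vartheta,u_o(\vartheta))$ with $b_o(\vartheta)\le\tau$. We claim that, for small $\tau<a^2$, each pair satisfies

$$D(Q\|P)\le\beta+3\tau\ \Longrightarrow\ D(Q\|P_\theta)\ge b_o(\theta)-\eta/2\quad\text{for all }\theta\in\Omega.\tag{15}$$

Suppose first that $\beta\ge\sqrt\tau$. Put $\mu=3\sqrt\tau$ and $Q'=(1-\mu)Q+\mu P$. Then $D(Q'\|P)\le(1-\mu^2)\beta$, so $Q'\in\mathcal Q$. Convexity gives $b_o(\theta)\le D(Q\|P_\theta)+C\mu$.

Suppose instead that $\beta<\sqrt\tau$. Then $P=P_\vartheta$, and some $Q'\in\mathcal Q$ has $D(Q'\|P_\vartheta)\le2\tau$. Apply (10) with $h=\ell_\vartheta-\ell_\theta$. Both $D(Q\|P_\theta)$ and $D(Q'\|P_\theta)$ differ from $D(P_\vartheta\|P_\theta)$ by $O(\tau^{1/4})$. This proves (15).

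Take a finite net $\{\theta_i\}$ of $\Omega$. Let $(P^{(j)},\beta_j)$ run over the null pair and the pairs from a finite net of $\{b_o\le\tau\}$. By (1) and (15), there are tests $\psi_{ij}$ of $P^{(j)}$ against $P_{\theta_i}$ with error exponents at least $\beta_j+3\tau$ and $b_o(\theta_i)-\eta/2$.

Set $\psi_n=\max_i\min_j\psi_{ij}$. The union bound preserves these exponents at the net points. If the nets are fine enough, (L) applied to $\psi_n$ and $1-\psi_n$ gives (14) everywhere.

*Step 3: Protecting the estimator.* Fix $\eta$, and let $\psi$ and $\tau_1=\tau(\eta)$ be as in Step 2. Form $m$ disjoint blocks of $N=\lfloor n/m\rfloor$ observations. A block *fires* if $\psi_N=1$ on it, or if its own independent coin, of success probability $e^{-N\tau_1}$, succeeds. Let $q=q(\theta)$ be the firing probability and $A$ the event that some block fires.

On $A$, discard the first block that fires, say $j_*$, and let $\tilde\theta$ be the average of the ML estimates $\hat\theta_j$ from the other blocks. We claim that, for a sufficiently large fixed $m\ge4$ and all large $n$,

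$$\sup_\Omega n\,\mathsf E_\theta[\mathcal C(\tilde\theta,\theta)\mid A]\le\kappa.\tag{16}$$

Put $Z_j=\sqrt N\,W^{1/2}(\hat\theta_j-\theta)$. Uniformly in $\theta$, we have $\mathsf EZ_j\to0$, $\mathsf E|Z_j|^2\to\Phi_\theta(F)$ and $\mathsf E|Z_j|^4\le C$. With $Y=\sum_{j\ne j_*}Z_j/\sqrt{m-1}$,

$$n\,\mathcal C(\tilde\theta,\theta)=\frac n{N(m-1)}|Y|^2.$$

If $q\le m^{-3/4}$, condition on $j_*$. The other blocks remain independent, and those before $j_*$ are conditioned not to fire. Each $Z_j$ then has second moment at most $\mathsf E|Z_j|^2/(1-q)$. By Hölder's inequality, its mean has norm at most $(|\mathsf EZ_j|+Cq^{3/4})/(1-q)$. Hence, as $n\to\infty$,

$$\mathsf E[|Y|^2\mid A]\le\Phi_\theta(F)+Cm^{-1/8}+o(1).$$

If $q>m^{-3/4}$, then $\mathsf P_\theta(A)\ge1-e^{-m^{1/4}}$. The same bound follows from $\sqrt{m-1}\,|Y|\le|\sum_jZ_j|+\max_j|Z_j|$ and $\mathsf E\max_j|Z_j|^2\le C\sqrt m$.

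Since $\kappa>\max_\Omega\Phi_\theta(F)$, this proves (16).

*Step 4: Combination.* Apply Step 2 again with $\tau_1/2$ in place of $\eta$, obtaining a test $\psi'$ and a margin $\tau_2$. Put

$$A'=A\cap\{\psi'_n=1\},\qquad\tau=\tfrac12\min\{\tau_2,\tau_1/m\}.$$

On $A'$ we decide $\mathsf H_1$ and report $\tilde\theta$. Otherwise we run $S_\tau$.

By (13) and (14), the false alarm probability is at most $2e^{-na}$. For large $n$,

$$p_n(\theta)\ge p_n^S(\theta)\ge e^{-n(u_o(\theta)+\eta)},\qquad 1-p_n(\theta)\le(1-q)^m+\mathsf P_\theta(\psi'_n=0)\le e^{-n(b_o(\theta)-2\eta)}.$$

Since $S_\tau$ detects with uniformly vanishing probability given $X$, we also have

$$n\mathcal J_n(\theta)\le\frac{\kappa\,p_n^S(\theta)+n\,\mathsf E_\theta[\mathcal C(\tilde\theta,\theta)\mathbb 1_{A'}]}{p_n^S(\theta)+(1-o(1))\mathsf P_\theta(A')}.\tag{17}$$

There are three cases.

1. If $b_o(\theta)>\tau_1$, then $\mathsf P_\theta(\psi'_n=0)\le e^{-n\tau_1/2}$, while the coins ensure $\mathsf P_\theta(A)\ge e^{-n\tau_1/4}$. Thus $\mathsf P_\theta(A')=(1-o(1))\mathsf P_\theta(A)$, and (16) bounds (17) by $\kappa+o(1)$.
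2. If $b_o(\theta)\le\tau_2$, then $\mathsf P_\theta(A')\le e^{-n(u_o(\theta)+\tau_2)}\le e^{-n\tau}p_n^S(\theta)$.
3. If $\tau_2<b_o(\theta)\le\tau_1$, then $u_o(\theta)=0$, since otherwise $P_\theta\in\mathcal Q$. Hence $\mathsf P_\theta(A')\le mq\le2me^{-N\tau_1}\le Ce^{-n\tau}p_n^S(\theta)$.

In the last two cases, boundedness of $\tilde\theta$ again bounds (17) by $\kappa+o(1)$. All estimates are uniform in $\theta$.

Letting $\eta$ decrease to zero sufficiently slowly with $n$ gives a feasible sequence. Together with the converse, the bounds above show that it attains both exponents at every $\theta$. ∎

### Proof of Theorem 2

The gradient $\nabla w(y)=\omega(|y|)y/|y|$ is Lipschitz. From $\Delta w=r^{1-d}(r^{d-1}\omega(r))'$, with $r=|y|$, we find that $\Delta w$ equals $0$ for $r<r_0$, equals $\kappa$ for $r_0<r<r_1$, and equals $d$ for $r>r_1$. Lemma 2 gives $n\mathcal J_n\le\kappa$.

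By Laplace's method, the detection exponent of the scheme is

$$u_*(\theta)=\min_y\big[v(y)+\tfrac12|y-\theta|^2\big].$$

It is positive exactly for $|\theta|<r_1$. Integrating (7) gives $u_*(0)=w(0)=\Gamma_d(\lambda)r_1^2/2=a$. The scheme is thus feasible, and $u_*\ge u_o$ by Theorem 1.

On the annulus $r_0<|y|<r_1$ we have $\nabla^2w\succ0$, and $\nabla w$ maps this annulus diffeomorphically onto $0<|\theta|<r_1$. By Legendre duality, $u_*$ is smooth there and

$$\operatorname{tr}[(I-\nabla^2u_*)^{-1}]=\Delta w=\kappa.$$

Let $u$ be admissible. By C1, $u\ge0$ and $u(0)\ge a$. A positive maximum of $u_*-u$ on $|\theta|\le r_1$ would therefore lie in $0<|\theta|<r_1$. At that point $0\prec I-\nabla^2u\preceq I-\nabla^2u_*$, so $\operatorname{tr}H^{-1}\ge\kappa$, contradicting C3. Hence $u_o=u_*$.

Since $P_\vartheta\in\mathcal Q$ for $|\vartheta|<r_1$, we have $b_o(\theta)\le\frac12(|\theta|-r_1)_+^2$. The scheme can miss only when $|\bar x|<r_1$, so its miss exponent is at least this large. Theorem 1 gives equality. ∎

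### Proof of Theorem 3

For (ii), apply Lemma 2 with $v(y)=c(1+|y|^2)^{1-d/2}$. Then

$$\Delta v=-c\,d(d-2)(1+|y|^2)^{-1-d/2}<0,$$

so $n\mathcal J_n<d$. Dominated convergence gives $p_n(\theta)\to1$ as $|\theta|\to\infty$, and $p_n(0)\to0$ as $c\to\infty$.

For (i), note that $nH=nI+\nabla^2\log p_n$. Take traces in (4) and use $\operatorname{tr}B^{-1}\ge d^2/\operatorname{tr}B$. The assumption $\mathcal J_n\le d/n$ then yields

$$\int\big(\phi^2\Delta\log p_n+4|\nabla\phi|^2\big)\,d\theta\ge0$$

for every smooth compactly supported $\phi$.

Put $h=p_n^{1/4}$ and $\phi=\xi h$, where $\xi$ is a smooth cutoff. After integration by parts the cross terms cancel, leaving

$$\int\xi^2|\nabla h|^2\le\int h^2|\nabla\xi|^2\le\int|\nabla\xi|^2.$$

For $d\le2$, we can take $\xi=1$ on any given ball while making the last integral arbitrarily small. A smoothed linear cutoff does this for $d=1$, and a logarithmic one for $d=2$. Hence $\nabla h=0$. ∎

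### Proof of Theorem 4

For (i), every constant $u=\epsilon>0$ is admissible, with $Q_\theta=P_\theta$ and $U$ small enough.

For (ii), since $u_o$ is continuous, it suffices to derive the stated conditions from $u_o(\theta_*)=0$. Note that $V>0$, because a constant log-likelihood ratio must vanish. Put $t(\theta)=a-K(\theta)$ and fix $0<c_1<c_2<1/V$.

For admissible $u$ and small $\sigma>0$, C1 and the entropy inequality give

$$(1+\sigma)u(\theta)\ge\sigma t(\theta)-\log\mathsf E_\theta e^{\sigma(\ell_\theta-K(\theta))}.$$

Choose $\sigma=t/V$ when $t>0$. It follows that $u\ge c_2t_+^2/2$ on a neighborhood of $\theta_*$ that does not depend on $u$.

For small $r$, consider the function

$$\varphi(\theta)=\tfrac12c_1(t(\theta)+r^2)^2-r|\theta-\theta_*|^2\quad\text{on}\quad\{|\theta-\theta_*|\le r,\ t(\theta)\ge-r^2\}.$$

Where $t=-r^2$, we have $\varphi\le0\le u$. Where $|\theta-\theta_*|=r$, we have $\varphi-u\le Cr^4-r^3<0$. On the other hand, some admissible $u$ satisfies $u(\theta_*)<\varphi(\theta_*)$. For this $u$, the difference $\varphi-u$ has a positive interior maximum at a point $\theta$, where

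$$D(Q_\theta\|P_\theta)\le u(\theta)<\varphi(\theta)=O(r^2),\qquad\nabla^2u(\theta)\succeq c_1gg^\top+O(r).$$

By (10), $H(\theta)\preceq F-c_1gg^\top+o(1)$ as $r\to0$. Condition C3 gives $\Phi_\theta(H(\theta))<\kappa$, and hence $H(\theta)\succeq W(\theta)/\kappa$. Letting $r\to0$ and then $c_1\to1/V$, we conclude that

$$F-gg^\top/V\succ0,\qquad\operatorname{tr}\big[W(F-gg^\top/V)^{-1}\big]\le\kappa.$$

The matrix inversion lemma turns these into $V>g^\top F^{-1}g$ and (8). ∎
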